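# Isolation Hyperspheres: A Sharp Packing Limit for All Distributions & Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isolation Distributional Kernel (IDK) is built from $\psi$ random hyperspheres, each clipped to the Voronoi cell of its centre. We ask how much of the data distribution these cells can cover. For every distribution on every separable metric space and every $\psi\ge2$, the expected covered mass is at most $76/105$, and the Cantor distribution attains this value at $\psi=4$. As $\psi\to\infty$, the largest possible coverage tends to $0.721354\ldots$, slightly above $1/(2\ln 2)$. Equivalently, these are sharp bounds on the expected proportion of mutual nearest neighbours in an i.i.d. sample, a quantity previously computed for densities on $\mathbb R^d$. The bounds follow from one inequality in the convex order, whose equality cases are exactly the balanced binary hierarchies. It also gives sharp averaged bounds for the IDK score and for finite datasets.

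## 1 Introduction

An isolation-based detector draws a small subsample, surrounds each sampled point with a hypersphere that reaches to its nearest neighbour, and treats uncovered points as suspicious [3]. Ting, Xu, Washio and Zhou [1] turned this mechanism into a version of Isolation Kernel [2], and used its mean embedding, IDK, to detect anomalies.

Their account depends twice on how much is covered. The geometrical interpretation in [1, Section 3.2] has normal points covered in nearly all partitionings. The analysis in [1, Section 4.1] needs some space to remain uncovered, and appeals to the 64% limit for random close packing of spheres. Isolation hyperspheres overlap and adapt to the data, however, so the hard-sphere limit does not govern them.

Do they have a packing limit of their own, or can suitable data and a suitable metric bring the coverage close to 100%? General metrics matter here, because the group detector IDK$^2$ builds its hyperspheres on mean embeddings in a Hilbert space.

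The contributions of this paper are:

1. Proving a distribution-free inequality for the mass of the two balls spanned by a random pair of points (Theorem 1).
2. Determining the packing limit. It is $76/105$ over all $\psi$, and $0.721354\ldots$ as $\psi\to\infty$ (Theorem 2).
3. Identifying all tie-free distributions that attain $76/105$ (Proposition 1).
4. Giving sharp bounds, summed over $\psi$, for the coverage, for the mean IDK score of normal points, and for subsampling from a finite dataset (Theorems 3 and 4).
5. Showing that no limit below 100% exists if the hyperspheres are not clipped (Proposition 2).

## 2 Background

This section defines coverage and recalls what is known about it. Table 1 lists the main notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $(\mathcal X,\ell)$, $\mathcal P$ | a separable metric space and a Borel probability measure on it |
| $X,Y,Z,Z_1,Z_2,\dots$ | independent points with law $\mathcal P$ |
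| $c_\psi$, $M_\psi$ | coverage, and its supremum over all $(\mathcal X,\ell,\mathcal P)$ |
| $q_\psi$ | mean IDK score of a normal point |
| $F(x,y)$, $u(x,y)$ | the focus of a pair, and its mass |
| $U$, $V$ | $U=u(X,Y)$; $V$ is independent and uniform on $[1/2,1]$ |

### 2.1 Isolation Kernel and its coverage

We use the rule in the proof of [1, Theorem 1]: a point belongs to the cell of its nearest centre, provided it lies inside that centre's hypersphere.

**Definition 1.** The cells of the subsample $Z_1,\dots,Z_\psi$ are
$$\theta_i=\{x:\ \ell(x,Z_i)<\min(\ell(x,Z_j),\ell(Z_i,Z_j))\text{ for all }j\ne i\}.$$
Isolation Kernel is $\kappa_I(x,y)=\Pr(x,y\in\theta_i\text{ for some }i)$. We put
$$c_\psi(\mathcal P)=\mathbb E\,\kappa_I(X,X),\qquad q_\psi(\mathcal P)=\mathbb E\,\kappa_I(X,Y),\qquad M_\psi=\sup_{(\mathcal X,\ell,\mathcal P)}c_\psi(\mathcal P).$$

The *coverage* $c_\psi$ is the expected mass of the union of the cells. If $\Phi$ is the binary feature map built from $t$ partitionings, then $\mathbb E\|\Phi(X)\|^2=t\,c_\psi$. The number $q_\psi$ is the mean of the IDK score $\widehat{\mathcal K}_I(\delta(X),\mathcal P)$. The definition gives $c_1=q_1=1$.

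Call $\mathcal P$ *tie-free* if the sides of the triangle $XYZ$ almost surely have distinct lengths. This may be assumed when proving upper bounds. Attach to each point an independent tag $\xi$ with the middle-thirds Cantor distribution, and compare pairs lexicographically by $(\ell(x,y),|\xi_x-\xi_y|)$. Ties then have probability zero, and no cell loses a point. Our upper-bound proofs use only the order of the pairs, so they apply to tagged points.

### 2.2 Mutual nearest neighbours

Definition 1 says that $X\in\theta_i$ exactly when $X$ and $Z_i$ are each other's unique nearest neighbour among $X,Z_1,\dots,Z_\psi$. By exchangeability, **the coverage is the expected proportion of points in mutual nearest-neighbour pairs in a sample of size $\psi+1$.**

This proportion has been studied since Clark and Evans [4]; see [5]–[8]. For an almost everywhere continuous density on $\mathbb R^d$, it converges to a constant that depends only on $d$. The constants are $2/3$, $0.6215\ldots$ and $16/27$ for $d=1,2,3$. For the uniform distribution on an interval, the value is $2/3$ for every $\psi\ge2$ [9]. These results give no bound that is uniform over distributions, and we know of no earlier nontrivial bound of that kind.

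## 3 A Distribution-Free Inequality

Throughout this section $\mathcal P$ is tie-free.

### 3.1 The focus of a pair

**Definition 2.** The *focus* of $x$ and $y$, and its mass, are
$$F(x,y)=\{z:\min(\ell(x,z),\ell(y,z))\le\ell(x,y)\},\qquad u(x,y)=\mathcal P(F(x,y)).$$

This union of two balls underlies the classical calculations, and the name comes from partitioned local depth [11], [12]. Since $X\in\theta_i$ exactly when no other centre lies in $F(X,Z_i)$,
$$c_\psi=\psi\,\mathbb E(1-U)^{\psi-1}.\tag{1}$$

For a bounded measurable symmetric function $\phi$ of pairs, let $\phi_1,\phi_2,\phi_3$ be its values on the shortest, middle and longest sides of $XYZ$. The event $Z\in F(X,Y)$ says that $XY$ is not the shortest side. Exchangeability therefore gives
$$\mathbb E[U\phi(X,Y)]=\tfrac13\,\mathbb E[\phi_2+\phi_3].\tag{2}$$
In particular, $\mathbb EU=2/3$.

### 3.2 Balanced binary hierarchies

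**Definition 3.** $\mathcal P$ is a *balanced binary hierarchy* if, up to null sets, there are nested partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of $\mathcal X$ such that:

- $\mathcal Q_k$ consists of $2^k$ sets of mass $2^{-k}$;
- in almost every triangle, the shortest side joins the two vertices that the partitions separate last.

The Cantor distribution is an example. Take for $\mathcal Q_k$ the intervals at stage $k$ of its construction, which have length $3^{-k}$ and are at least $3^{-k}$ apart.

In a balanced binary hierarchy, $F(x,y)$ is, up to null sets, the last partition set containing both $x$ and $y$. Hence
$$\Pr(U=2^{-k})=2^{-k-1},\qquad k\ge0.\tag{3}$$
Given $U=2^{-k}$, the product $UV$ is uniform on $[2^{-k-1},2^{-k}]$, an interval of length $2^{-k-1}$. So $UV$ is uniform on $[0,1]$.

### 3.3 The extremal property

**Theorem 1.** *For every tie-free $\mathcal P$ and every continuous convex function $g$ on $[0,1]$,*
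$$\mathbb E\,g(UV)\le\int_0^1g(s)\,ds.$$
*Equality holds for every balanced binary hierarchy.*

*Proof.* Section 3.2 gives the last statement. Since $\mathbb E[UV]=\frac23\cdot\frac34=\frac12$, equality holds for affine $g$. Every continuous convex function is a uniform limit of affine functions plus nonnegative combinations of the functions $s\mapsto(r-s)_+$. It is therefore enough to prove
$$\Delta(r):=\tfrac12r^2-\mathbb E(r-UV)_+\ge0,\qquad 0\le r\le1.$$

Fix $r$ and put
$$\sigma(x,y)=\Pr(u(x,y)V\le r),\qquad \bar\sigma(x)=\mathbb E\,\sigma(x,Y),\qquad m=\mathbb E\,\bar\sigma(X).$$
For a fixed pair, the event $u(x,y)V\le r$ agrees almost surely with $V\le(1+\sigma)/2$. The integral of $V$ over this event is $\sigma/2+\sigma^2/4$. By (2),
$$\mathbb E(r-UV)_+=rm-\tfrac16\,\mathbb E\left[\sigma_2+\sigma_3+\tfrac12(\sigma_2^2+\sigma_3^2)\right].$$
The expression in brackets equals
$$(\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)+(1-\sigma_1)(\sigma_2+\sigma_3)+\tfrac12(\sigma_2-\sigma_3)^2.$$
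Its first group has one product for each vertex of the triangle, so its expectation is $3\,\mathbb E[\sigma(X,Y)\sigma(X,Z)]=3\,\mathbb E[\bar\sigma(X)^2]$. Consequently,
$$\Delta(r)=\tfrac12(r-m)^2+\tfrac12\operatorname{Var}\bar\sigma(X)+\tfrac16\,\mathbb E[(1-\sigma_1)(\sigma_2+\sigma_3)]+\tfrac1{12}\,\mathbb E(\sigma_2-\sigma_3)^2.\tag{4}$$
All four terms are nonnegative. ∎

Taking $r$ small in $\Delta(r)\ge0$ shows that $U>0$ almost surely. The next lemma removes the auxiliary variable $V$.

**Lemma 1.** *Let $h$ be continuous on $[0,1]$, and put $w(u)=uh(u)/2$. Suppose that $G\in C^1[0,1]$, that $G'$ is convex, and that*
$$G(u)-G(u/2)\ge w(u),\qquad 0<u\le1.$$
*Then $\mathbb E\,h(U)\le G(1)-G(0)$.*

*Proof.* For $u>0$ we have $\mathbb E\,G'(uV)=\frac2u\,(G(u)-G(u/2))\ge h(u)$. Apply Theorem 1 to $G'$. ∎

The natural candidate for $G$ is
$$A(s)=\sum_{k\ge0}w(2^{-k}s).\tag{5}$$
It satisfies $A(0)=0$ and $A(u)-A(u/2)=w(u)$. By (3), a balanced binary hierarchy has $\mathbb E\,h(U)=A(1)$. If $w\in C^3[0,1]$, the series can be differentiated termwise three times. So when $w'''\ge0$, balanced binary hierarchies maximise $\mathbb E\,h(U)$. For the coverage with $\psi\ge4$, the function $w'''$ changes sign and $A$ has to be corrected.

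## 4 The Packing Limit

### 4.1 Theoretical analysis: how much can the cells cover?

In view of (1), define
$$w_\psi(u)=\tfrac\psi2\,u\,(1-u)_+^{\psi-1},\qquad w_\infty(v)=\tfrac12\,v\,e^{-v}.$$
Let $A_\psi$ be the function (5) for $w_\psi$. For finite or infinite $\psi$, put
$$W_\psi(s)=\sum_{k\in\mathbb Z}w_\psi(2^ks),\qquad s>0.$$
The function $W_\psi$ is continuous and satisfies $W_\psi(2s)=W_\psi(s)$. It therefore attains its maximum $W_\psi^*$ in every interval $[a,2a]$.

**Theorem 2.**

*(a) $M_2=2/3$, $M_3=5/7$ and $M_4=76/105$. The Cantor distribution attains all three values.*

*(b) For $\psi\ge5$,*
$$0.719<W_\psi(1)\le M_\psi\le W_\psi^*<0.7237<\tfrac{76}{105}.$$

*(c) As $\psi\to\infty$,*
$$M_\psi\to W_\infty^*=\max_{s>0}\ \tfrac12\sum_{k\in\mathbb Z}2^ks\,e^{-2^ks}=0.721354\ldots$$

*Proof.* The Cantor distribution has $c_\psi=A_\psi(1)=W_\psi(1)$.

**Step 1: $\psi=2,3$.** For tie-free $\mathcal P$, (1) gives $c_2=2(1-\mathbb EU)=2/3$. On $[0,1]$ we have $w_3'''=9$, so Lemma 1 applies with $G=A_3$. It gives
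$$c_3\le A_3(1)=\tfrac32\left(2-\tfrac83+\tfrac87\right)=\tfrac57.$$

**Step 2: $\psi=4$.** Summing geometric series, we find on $[0,1]$ that
$$A_4(s)=4s-8s^2+\tfrac{48}7s^3-\tfrac{32}{15}s^4,\qquad A_4(1)=\tfrac{76}{105}.$$
Take $G=A_4+R$, where
$$R(s)=\tfrac{32}{15}\left(s-\tfrac12\right)_+^2(1-s)\left(\tfrac{17}{14}-s\right)\ge0.$$
Then $G$ is $C^1$. On $(0,\frac12)$ we have $G'''=\frac{288}7-\frac{256}5s>0$. At $\frac12$, the function $G''$ jumps upwards. On $(\frac12,1)$, the cubic and quartic terms of $R$ cancel those of $A_4$, so $G'''=0$. Thus $G'$ is convex.

Moreover, $G(u)-G(u/2)=w_4(u)+R(u)$ and $R(0)=R(1)=0$. Lemma 1 gives $c_4\le76/105$, which completes (a).

**Step 3: $M_\psi\le W_\psi^*$ for $\psi\ge5$.** We omit the subscript $\psi$. Here $w\in C^3[0,\infty)$, and
$$w'''(u)=\tfrac12\psi(\psi-1)(\psi-2)(1-u)_+^{\psi-4}(3-\psi u).$$
So $w'''\ge0$ below $u_0=3/\psi$ and $w'''\le0$ above it. Choose a maximiser $s_*$ of $W$ in $[u_0/2,u_0]$, and define
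$$G(s)=\begin{cases}A(s),&0\le s\le s_*,\\[2pt] A(s)+W^*-W(s)=W^*-\sum_{k\ge1}w(2^ks),&s_*<s\le1.\end{cases}$$

At $s_*$ we have $W=W^*$, $W'=0$ and $W''\le0$. Hence $G$ is $C^1$, and the jump of $G''$ at $s_*$ is nonnegative. On the two sides of $s_*$,
$$G'''(s)=\sum_{k\ge0}8^{-k}w'''(2^{-k}s)\ge0\quad(s<s_*),\qquad G'''(s)=-\sum_{k\ge1}8^kw'''(2^ks)\ge0\quad(s>s_*).$$
The signs hold because all arguments in the first sum are at most $u_0$, and all arguments in the second are at least $u_0$. Thus $G'$ is convex.

Since $W(u/2)=W(u)$,
$$G(u)-G(u/2)=w(u)+(W^*-W(u))\,\mathbf 1\{s_*<u\le2s_*\}\ge w(u).$$
Finally, $G(0)=0$ and $G(1)=W^*$. Lemma 1 gives $c_\psi\le W^*$.

**Step 4: the numerical bounds.** This is the usual Fourier calculation for a harmonic sum [14]. Put $\omega=2\pi/\ln2>9$. The $n$th Fourier coefficient of the $1$-periodic function $y\mapsto W_\psi(2^y)$ is
$$\frac1{\ln2}\int_0^1w_\psi(u)\,u^{-1-i\omega n}\,du=\frac1{2\ln2}\prod_{j=1}^\psi\frac j{j-i\omega n}.\tag{6}$$
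Each factor has modulus at most one, so for an upper bound we may keep only the first five. For $|n|=1$, the product has modulus at most
$$\frac{120}{\sqrt{82\cdot85\cdot90\cdot97\cdot106}}<0.0015.$$
Over $n\ge2$, the moduli of the products sum to at most $120\sum_{n\ge2}(9n)^{-5}<0.0001$, and likewise over $n\le-2$. Therefore
$$|2\ln2\cdot W_\psi(s)-1|<0.0032\qquad\text{for all }s>0.$$
Together with Step 3, this proves (b).

**Step 5: the limit.** The functions $w_\psi(v/\psi)$ converge locally uniformly to $w_\infty(v)$ and are bounded by $\frac12ve^{-v/2}$. Hence $W_\psi(s/\psi)\to W_\infty(s)$ uniformly on $[1,2]$. Step 3 then gives $\limsup M_\psi\le W_\infty^*$.

For the lower bound, give mass $1/J$ to each of $J$ copies of the Cantor distribution, translated by $3,6,\dots,3J$. The focus of a pair from one copy meets no other copy. Such pairs give $U=2^{-k}/J$ with probability $2^{-k-1}/J$, so (1) yields $c_\psi\ge A_\psi(1/J)$.

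Let $s_0$ maximise $W_\infty$. Fix an integer $j$ and take $J=\lceil\psi/(2^js_0)\rceil$. Then $\psi/J\to2^js_0$, and Fatou's lemma gives
$$\liminf_{\psi\to\infty}M_\psi\ge\sum_{k\le j}w_\infty(2^ks_0).$$
Letting $j\to\infty$ proves that $M_\psi\to W_\infty^*$.

For $W_\infty$, the coefficients in (6) become $\Gamma(1-i\omega n)/(2\ln2)$. The decimal value follows from $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$. ∎

In plain terms: **whatever the data and the metric, a new normal point is missed by more than 27% of the partitionings on average.** The mean of $\|\Phi(X)\|^2$ is never close to its largest possible value $t$.

The constants in (a) and (c) are already best possible among smooth positive densities on $\mathbb R^d$, for each $d\ge1$. To see this, place the extremal examples on a line and convolve them with a narrow Gaussian. The coverage event is defined by strict inequalities, so $c_\psi$ is lower semicontinuous under weak convergence.

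### 4.2 Geometric interpretation: which distributions reach the limit?

**Proposition 1.** *For tie-free $\mathcal P$, the following are equivalent:*

1. *$c_4=76/105$;*
2. *$c_3=5/7$;*
3. *$UV$ is uniform on $[0,1]$;*
4. *$\mathcal P$ is a balanced binary hierarchy.*

*Proof.* We have seen that 4 implies the other statements.

For the functions $g=G'$ of Steps 1 and 2, the gap in Theorem 1 is $\int\Delta(r)\,g''(dr)$. The function $\Delta$ is continuous and nonnegative.

Under statement 2, this gap is zero and $g''$ has positive density on $(0,1)$. So $\Delta\equiv0$, and differentiating gives statement 3.

Under statement 1, the same argument shows that $UV$ has density one on $(0,\frac12)$. Equality also forces $R(U)=0$, so $U\notin(\frac12,1)$ almost surely. Only $U=1$ then contributes to the law of $UV$ on $(\frac12,1)$. The density there is constant, hence equal to one, and statement 3 follows.

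Now assume statement 3. The equations $\mathbb EU^n\,\mathbb EV^n=1/(n+1)$ determine the moments of $U$, so $U$ has the law (3). Also, every term of (4) vanishes for every $r$.

For $r=\frac34\cdot2^{-k}$, the function $\sigma$ equals $1$, $\frac12$ or $0$ according as $u<2^{-k}$, $u=2^{-k}$ or $u>2^{-k}$. The last two terms of (4), taken over all $k$, give
$$u_1<u_2=u_3\quad\text{almost surely}.\tag{7}$$

For $r=2^{-k}$, the function $\sigma$ is the indicator of $u\le2^{-k}$. The first two terms of (4) show that $N_x=\{y:u(x,y)\le2^{-k}\}$ has mass $2^{-k}$ for almost every $x$.

By (7) and Fubini's theorem, the following holds modulo null sets for almost every pair $(x,y)$: the sets $N_x$ and $N_y$ are equal if $u(x,y)\le2^{-k}$, and disjoint otherwise. Thus $x\mapsto\mathbf 1_{N_x}\in L^1(\mathcal P)$ has finite essential range. Its fibres agree with the sets $N_x$, so they form a partition $\mathcal Q_k$ into $2^k$ sets of mass $2^{-k}$.

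These partitions are nested. By (7), the shortest side of almost every triangle joins the pair separated last. ∎

## 5 Consequences for IDK and for Finite Datasets

### 5.1 The mean score of a normal point

In Theorem 2(c), the distribution may change with $\psi$. For a single distribution and a range of subsample sizes, there is an exact optimum. Put
$$L_n=\tfrac12\sum_{k\ge0}\left(1-(1-2^{-k})^n\right).$$
The $k$th summand lies between $1-e^{-n2^{-k}}$ and $\min(1,n2^{-k})$, so $L_n=\frac12\log_2n+O(1)$.

**Theorem 3.** *For every $\mathcal P$ and every $n\ge1$,*
$$\sum_{\psi=1}^n\frac{c_\psi}\psi\le L_n,\qquad\sum_{\psi=1}^nq_\psi\le\tfrac32L_{n+1}.$$
*Balanced binary hierarchies attain the first bound exactly and the second to within $3/2$. In particular,*
$$\liminf_{\psi\to\infty}c_\psi\le\frac1{2\ln2}=0.721347\ldots,\qquad\liminf_{\psi\to\infty}\psi\,q_\psi\le\frac3{4\ln2}=1.082\ldots$$

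*Proof.* We may assume that $\mathcal P$ is tie-free. By (1), the first sum is $\mathbb E[2w(U)/U]$ with $w(u)=\frac12(1-(1-u)^n)$. Here $w'''\ge0$ on $[0,1]$. Lemma 1 with $G=A$ gives the bound $A(1)=L_n$, with equality for balanced binary hierarchies.

For the second sum, $X$ and $Y$ both lie in the cell of a centre $Z$ exactly when the other centres avoid $F(X,Z)\cup F(Y,Z)$. Put $\phi(x,y)=\psi(1-u(x,y))^{\psi-1}$. Then
$$\begin{aligned}q_\psi&\le\mathbb E\min(\phi(X,Z),\phi(Y,Z))\\&=\tfrac13\,\mathbb E\left[\min(\phi_1,\phi_2)+\min(\phi_1,\phi_3)+\min(\phi_2,\phi_3)\right]\\&\le\tfrac12\,\mathbb E[\phi_2+\phi_3].\end{aligned}$$
By (2) and (1), this gives
$$q_\psi\le\tfrac32\,\psi\,\mathbb E[U(1-U)^{\psi-1}]=\tfrac32\left(c_\psi-\tfrac\psi{\psi+1}c_{\psi+1}\right).$$
Summing over $\psi$,
$$\sum_{\psi=1}^nq_\psi\le\tfrac32\Big(\sum_{\psi=1}^{n+1}\frac{c_\psi}\psi-c_{n+1}\Big)\le\tfrac32\,(L_{n+1}-c_{n+1}).$$

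In a balanced binary hierarchy, the two longer sides of a triangle have the same focus, which contains the focus of the shortest side. Every inequality above is then an equality. The last assertions follow by comparison with $\sum_{\psi\le n}1/\psi$. ∎

### 5.2 Subsampling without replacement

In practice the centres form a uniformly random $\psi$-subset of a dataset $D$ of $N$ points. Assume that every triangle in $D$ has three distinct side lengths. For $1\le\psi<N$, let $c_\psi(D)$ be the probability that a uniformly chosen point outside the subsample is covered. Put $n_{xy}=|F(x,y)\cap D|$. Sums over $x\ne y$ run over ordered pairs.

**Theorem 4.**

*(a) For $2\le\psi<N$, we have $c_\psi(D)\le(1-2/N)^{-\psi}M_\psi$.*

*(b) For $N\ge2$,*
$$\sum_{\psi=1}^{N-1}\Big(\frac1\psi-\frac1N\Big)c_\psi(D)=\frac1N\sum_{x\ne y}\frac1{n_{xy}}\le\frac12\log_2N.$$
*Whenever $N$ is a power of two, some subset of the line attains equality.*

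*Proof.* As in (1),
$$c_\psi(D)=\frac\psi{N(N-1)}\sum_{x\ne y}\binom{N-n_{xy}}{\psi-1}\Big/\binom{N-2}{\psi-1}.\tag{8}$$
The binomial ratio is at most $\left(\frac{N-n_{xy}}{N-2}\right)^{\psi-1}$. The uniform distribution on $D$ has coverage at least $\psi N^{-2}\sum_{x\ne y}(1-n_{xy}/N)^{\psi-1}$, and this coverage is at most $M_\psi$. These facts give (a).

The equality in (b) follows from (8) and the identities
$$\binom{N-1}{\psi-1}=\frac{N-1}{N-\psi}\binom{N-2}{\psi-1},\qquad\sum_{j=0}^{N-n}\binom{N-n}j\Big/\binom{N-1}j=\frac Nn.$$
The last sum is the expected position of the first of $n-1$ marked items in a random ordering of $N-1$ items.

For the inequality, apply Theorem 1 to the uniform distribution on $D$ with the Cantor tags of Section 2.1. Take $g(s)=1/s$ for $s\ge1/N$, extended to the left by its tangent line.

Pairs over the same point of $D$ have total probability $1/N$. Given such a pair, $UV$ is uniform on $[0,1/N]$. These pairs therefore contribute exactly $\int_0^{1/N}g$.

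Pairs over $x\ne y$ have $U=n_{xy}/N\ge2/N$, so $UV\ge1/N$. Since $\mathbb E[1/V]=2\ln2$, Theorem 1 becomes
$$\frac1{N^2}\sum_{x\ne y}\frac{2N\ln2}{n_{xy}}\le\int_{1/N}^1\frac{ds}s=\ln N,$$
as required.

For $N=2^k$, draw one point from the Cantor distribution restricted to each interval of stage $k$. Almost surely, for each $x$ and each $1\le j\le k$, exactly $2^{j-1}$ points $y$ have $n_{xy}=2^j$. Thus $\sum_{y\ne x}1/n_{xy}=k/2$. ∎

## 6 Comparison with Unclipped Hyperspheres

The description in [1, Section 3.1] also allows a second reading, in which a point is covered whenever it lies in some hypersphere. Let $c_\psi^\cup$ be the expected mass of the union of the open hyperspheres. The two rules can behave in opposite ways on the same data.

**Proposition 2.** *Let $\mathcal P_\lambda$ be the law of $e^{\lambda T}$ on the line, with $T$ uniform on $[0,1]$. For each $\psi\ge2$, as $\lambda\to\infty$,*
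$$c_\psi^\cup(\mathcal P_\lambda)\to\frac\psi{\psi+1},\qquad c_\psi(\mathcal P_\lambda)\to\frac2{\psi+1}.$$
*The second limit is the infimum of $c_\psi$ over all tie-free distributions.*

*Proof.* The point $X$ lies in the hypersphere of $Z_i$ exactly when it is the nearest neighbour of $Z_i$ in the enlarged sample.

With probability tending to one, the ratio of any two consecutive points of the sorted sample exceeds two. Every point except the smallest then has its predecessor as nearest neighbour. So there is exactly one mutual pair, while every point except the largest is the nearest neighbour of another point. Exchangeability gives both limits.

For any tie-free distribution, a closest pair of the sample is mutual. Hence $c_\psi\ge2/(\psi+1)$. ∎

**The packing limit comes from assigning each point to its nearest centre.** The rule used for overlapping hyperspheres decides whether near-complete coverage is possible at all.

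## 7 Relation to Earlier Results

**Nearest-neighbour graphs.** Each component of a tie-free nearest-neighbour graph contains exactly one mutual pair [15]. The Euclidean results [4]–[9] give, for example, $n/3$ expected components for $n$ uniform points on an interval. Theorem 2 gives at most $38n/105$ for $n\ge3$ points from any tie-free distribution. The optimal asymptotic constant is $W_\infty^*/2=0.36067\ldots$

**Inducibility in trees.** The closest extremal results are those of Czabarka, Székely and Wagner [10, Proposition 2 and Theorem 7]. They show that four and five random leaves of a large binary tree induce a caterpillar with asymptotic probability at least $4/7$ and $4/21$, respectively, and that complete binary trees are extremal. Counting sibling pairs converts these into the values $5/7$ and $76/105$ in the special case where a binary tree decides all distance comparisons. Their induction splits the tree at its root, and a general metric space has no such split. Identity (4) replaces it, and also reaches all sample sizes.

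**Partitioned local depth.** The quantity $\frac1{N-1}\sum_{y\ne x}1/n_{xy}$ is the self-cohesion of $x$ in [11], [12], where its mean sets the clustering threshold. Theorem 4(b) bounds that mean by $\log_2N/(2(N-1))$, sharply for powers of two.

**Classical ingredients.** The number $W_\psi(1)$ is also the probability that $\psi$ independent geometric variables with parameter $1/2$ have a unique maximum. Its oscillation around $1/(2\ln2)$ is well known [13]. Bounding a sum over triangles by a variance of degrees, as in (4), is in the tradition of Goodman's argument [16].

## 8 Conclusions

The cells behind IDK obey a packing limit that involves neither the dimension nor the metric. Their expected coverage is at most $76/105$, and its supremum tends to $0.721354\ldots$ for large subsamples. Among tie-free distributions, only balanced binary hierarchies attain $76/105$. The same inequality bounds the mean IDK score and the coverage of finite datasets.

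Two quantities remain undetermined. For a fixed $\psi\ge5$, we locate $M_\psi$ only between $W_\psi(1)$ and $W_\psi^*$. For the mean score $q_\psi$, our bound is sharp after summing over $\psi$, and we have not found its maximum at a single $\psi$.
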